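\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the probability that a simple random walk in high dimension lies within one standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the simple random walk $S_n$ on $\Z^d$, let $P_{n,d}:=\P\{|S_n|\le\sqrt n\}$. Van Zuijlen showed that $1/2\le P_{n,1}\le 7/8$ for $n\ge2$. We find the sharp bounds in every sufficiently large dimension:
$$\P\{\chi^2_d\le d\}<P_{n,d}\le 1-\frac1{2d}\qquad\text{for all } n\ge 2 .$$
Thus the limit given by the central limit theorem, which exceeds $1/2$, is a lower bound for every finite sample. This lower bound also holds for all $d\ge6$ once $n$ is large, and it fails for infinitely many $n$ if $d\le4$. Moreover, $\min_dP_{n,d}=1/2+(1+o(1))\sqrt{2/(3\pi n)}$ as $n\to\infty$, and $P_{n,d}>1/2$ for all but finitely many pairs $(n,d)$. The main tool is a continuity-corrected chi-square approximation with error $O(1/n+d/n^2)$, uniformly in $d\ge5$.
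\end{abstract}

\section{Introduction and result}

Let $X_1,X_2,\dots$ be independent and uniformly distributed on the $2d$ unit vectors of $\Z^d$, and let $S_n=X_1+\dots+X_n$. For the Euclidean norm we have $\E|S_n|^2=n$, so that the mass within one standard deviation of the mean is
$$P_{n,d}:=\P\{|S_n|\le\sqrt n\}.$$
For $d=1$ the steps are Rademacher random variables. Van Zuijlen \cite{Z} obtained the sharp bounds $1/2\le P_{n,1}\le7/8$ for $n\ge2$, and so settled the case of equal weights in Tomaszewski's conjecture. Hendriks and van Zuijlen \cite{HZ} gave sharp lower bounds for shorter intervals, and Keller and Klein \cite{KK} proved the conjecture for arbitrary real weights. Here we keep the random walk and let the dimension vary.

Let $G_d$ and $g_d$ be the distribution function and the density of $\chi_d^2$. By the central limit theorem,
$$\lim_{n\to\infty}P_{n,d}=Q_d:=G_d(d),$$
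so that no lower bound valid for all $n$ can exceed $Q_d$. We make three observations.
\begin{itemize}
\item[i)] We have $Q_d>1/2$. Indeed, the density of $\log(\chi_d^2/d)$ is proportional to $\exp(\frac d2(y-e^y))$, which is larger at $-y$ than at $y>0$. The first Edgeworth correction gives
\begin{equation}\label{Qd}
Q_d=\frac12+\frac{1+o(1)}{3\sqrt{\pi d}}\qquad(d\to\infty).
\end{equation}
\item[ii)] Given the axes of its steps, $S_n$ is a Rademacher sum with vector coefficients; see \cite[Section 7]{DK} for such sums. The bound $1/2$ does not survive this conditioning. With three steps along each of three axes, the conditional probability of $|S_9|\le3$ is $27/64$.
\item[iii)] For fixed $d$, Esseen \cite{E} showed that the error in the central limit theorem for centred balls is $O(n^{-d/(d+1)})$. This was improved to $O(1/n)$ by Bentkus and G\"otze \cite{BG} for $d\ge9$ and by G\"otze and Zaitsev \cite{GZ} for $d\ge5$, with constants depending on $d$. Bounds designed for growing dimension, such as those in \cite{FK}, have slower rates in $n$. The limit laws of $|S_n|^2$ for $n,d\to\infty$ are given in \cite{KM}. These results do not determine the sign of $P_{n,d}-Q_d$.
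\end{itemize}

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line. We prove the following.

\begin{thm}\label{main}
There are absolute constants $d_0$ and $n_0$ with the following properties.
\begin{itemize}
\item[a)] For $d\ge d_0$ and all $n\ge2$,
$$Q_d+c\min\{1,\sqrt d/n\}\le P_{n,d}\le 1-\frac1{2d}.$$
In particular $\inf_nP_{n,d}=Q_d$ for $d\ge d_0$. The upper bound is attained at $n=2$.
\item[b)] For $d\ge6$ and $n\ge n_0$ we have $P_{n,d}>Q_d$.
\item[c)] For each $d\le4$ we have $P_{n,d}<Q_d$ for infinitely many $n$.
\item[d)] As $n\to\infty$,
$$\min_{d\ge1}P_{n,d}=\frac12+(1+o(1))\sqrt{\frac2{3\pi n}},$$
and every minimizing dimension is $(2/3+o(1))n$.
\end{itemize}
Consequently $P_{n,d}>1/2$ for all but finitely many pairs $(n,d)$, and no larger constant has this property.
\end{thm}

Parts a) and d) rest on an approximation in which the constant does not depend on the dimension.

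\begin{thm}\label{approx}
For all $d\ge5$, $n\ge1$ and all integers $m\equiv n\pmod 2$,
\begin{equation}\label{cc}
\Big|\P\{|S_n|^2\le m\}-G_d\Big(\frac{d(m+1)}n\Big)\Big|\le C\Big(\frac1n+\frac d{n^2}\Big).
\end{equation}
Moreover, for the same $d$ and $n$,
\begin{equation}\label{kol}
c\min\{1,\sqrt d/n\}\le\sup_x\big|\P\{|S_n|^2\le x\}-G_d(dx/n)\big|\le C\min\{1,\sqrt d/n\}.
\end{equation}
\end{thm}

\begin{rem}
We have not computed $d_0$ and $n_0$. We expect that $P_{n,d}\ge1/2$ holds without any exception, but we do not prove this. We also leave open whether $d=5$ behaves as in b) or as in c).
\end{rem}

\begin{rem}
Several classical devices enter the proofs. Comparing characteristic functions through a differential equation is Tikhomirov's method \cite{T}. Weyl differencing and the geometry of numbers are standard tools for quadratic forms, see \cite{BG,GZ}. The reduction to a lattice point problem in fixed dimension goes back to \cite{E,Y}, and series like (\ref{theta}) below are familiar from that problem \cite{W}. The uniformity in $d$ comes from Lemma \ref{dec}: for a planar walk, Weyl differencing is an exact identity.
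\end{rem}

\section{Proof of the Theorems}

The lemmas of this section are proved in Section 3. We write
$$\lambda=\frac nd,\qquad s=\frac n{\sqrt d},\qquad \delta=\frac1n+\frac d{n^2}=\frac{1+\lambda}{s^2},$$
so that $s^2=n\lambda=d\lambda^2$. We shall compare the integer-valued variable
$$M=\frac{|S_n|^2-n}2=\sum_{i<j\le n}\langle X_i,X_j\rangle$$
with $M^*=(\lambda\chi_d^2-n)/2$. Their characteristic functions are
$$\varphi(t)=\E e^{itM},\qquad \gamma(t)=e^{-int/2}(1-i\lambda t)^{-d/2}.$$
Let $Y$ be a sum of a Poisson($\lambda$) number of independent Rademacher variables, let $Y'$ be an independent copy of $Y$, and put
$$A(t)=\E e^{itYY'}=\E e^{-\lambda(1-\cos tY)}\in(0,1].$$

\begin{lem}\label{dec}
Let $d\ge8$ and $k=\lfloor d/4\rfloor-1$, and let $V=(V_1,\dots,V_d)$ be $S_{n-1}$ or $S_n$. For every $h:\Z^2\to\mathbb C$ and every real $t$,
$$\big|\E\,h(V_1,V_2)e^{it|V|^2/2}\big|\le C\,A(t)^k\,\E|h(Y,Y')|.$$
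In particular $|\varphi(t)|\le CA(t)^k$.
\end{lem}

\begin{lem}\label{Abound}
Put $T=\pi$ if $\lambda\le1$, and $T=\lambda^{-1/2}$ if $\lambda>1$. There is an absolute constant $\kappa\in(0,1)$ such that
\begin{itemize}
\item[i)] $A(t)\le(1+\lambda^2t^2)^{-\kappa}$ for $0\le t\le T$;
\item[ii)] if $\lambda>1$, then $A(t)\le e^{-\kappa}$ for $T\le t\le\pi$, and $\int_T^\pi A(t)^3\,dt/t\le C/\lambda$.
\end{itemize}
\end{lem}

The function $\gamma$ solves $(1-i\lambda t)\gamma'+\frac12s^2t\gamma=0$. The next lemma says that $\varphi$ nearly does so.

\begin{lem}\label{ode}
For $d\ge8$ and $t\ge0$, the function $\rho(t)=(1-i\lambda t)\varphi'(t)+\frac12s^2t\varphi(t)$ satisfies
$$|\rho(t)|\le C(1+\lambda)\,t\,(1+s^2t^2)A(t)^k .$$
\end{lem}

\noindent\textbf{Proof of Theorem \ref{approx}}:
Fix $d_1\ge16$ such that $\kappa k\ge3$ whenever $d\ge d_1$. G\"otze and Zaitsev \cite{GZ} proved that for i.i.d.\ centred vectors in $\mathbb R^d$, $d\ge5$, with nonsingular covariance and finite fourth moment, the error in the central limit theorem is $O(1/n)$ uniformly over centred balls. Since $g_d$ is bounded, this gives (\ref{cc}) in the finitely many dimensions $5\le d<d_1$.

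Now let $d\ge d_1$. Then $d/8\le k\le d/4$, and Bernoulli's inequality gives
\begin{equation}\label{decay}
|\gamma(t)|=(1+\lambda^2t^2)^{-d/4}\le(1+\lambda^2t^2)^{-\kappa k}\le C(1+s^2t^2)^{-3}.
\end{equation}
Since $(\varphi/\gamma)'=\rho/((1-i\lambda t)\gamma)$ and $\varphi(0)=\gamma(0)=1$, we have
$$|\varphi(t)-\gamma(t)|\le\int_0^t\Big(\frac{1+\lambda^2u^2}{1+\lambda^2t^2}\Big)^{d/4}|\rho(u)|\,du .$$
The fraction is at most $1$, so that its exponent may be lowered to $\kappa k$. For $0\le t\le T$, Lemmas \ref{Abound} and \ref{ode} and (\ref{decay}) then yield
$$|\varphi(t)-\gamma(t)|\le C\,\frac{(1+\lambda)t^2(1+s^2t^2)}{(1+\lambda^2t^2)^{\kappa k}}\le C\,\frac{(1+\lambda)t^2}{(1+s^2t^2)^2}.$$
Hence
\begin{equation}\label{I1}
\int_0^T|\varphi(t)-\gamma(t)|\,\frac{dt}t\le C\delta .
\end{equation}
If $\lambda>1$, Lemmas \ref{dec} and \ref{Abound} give
\begin{equation}\label{I2}
\int_T^\pi|\varphi(t)|\,\frac{dt}t\le\frac{Ce^{-\kappa(k-3)}}\lambda\le\frac C{d\lambda}\le C\delta .
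\end{equation}
If $\lambda\le1$, this integral is zero. Finally, by (\ref{decay}),
\begin{equation}\label{I3}
\int_T^\infty|\gamma(t)|\,\frac{dt}t+\int_0^\infty t|\gamma(t)|\,dt\le\frac C{s^2T^2}+\frac C{s^2}\le C\delta .
\end{equation}

The number $x=(m+1-n)/2$ lies in $\Z+\frac12$. The inversion formulas therefore read
$$\P\{M\le x\}=\frac12-\frac1\pi\int_0^\pi\frac{\operatorname{Im}(e^{-itx}\varphi(t))}{2\sin(t/2)}\,dt,$$
$$\P\{M^*\le x\}=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}(e^{-itx}\gamma(t))}{t}\,dt .$$
These are the two probabilities in (\ref{cc}). On $(0,\pi]$ we have $0\le(2\sin(t/2))^{-1}-t^{-1}\le Ct$. Subtracting and using (\ref{I1})--(\ref{I3}), we obtain (\ref{cc}).

For real $x$, let $m$ be the largest integer with $m\le x$ and $m\equiv n\pmod2$. Then $|m+1-x|\le1$, and the upper bound in (\ref{kol}) follows from (\ref{cc}) and $\sup g_d\le C/\sqrt d$. For the lower bound, note that $\E M^2=\binom n2/d\le s^2/2$. Thus $\P\{|M|\le s\}\ge1/2$, and $M$ has an atom of mass at least $1/(4s+2)$. The distance to a continuous distribution function is at least half of this mass. \qed

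\medskip
\noindent\textbf{Proof of Theorem \ref{main} a)}:
By Stirling's formula, $c\le\sqrt d\,g_d\le C$ on $[d,d+\sqrt d]$. For $s\ge1$ it follows that
$$c/s\le G_d(d+d/n)-Q_d\le C/s .$$
On the other hand $\delta=s^{-1}(d^{-1/2}+s^{-1})$. By (\ref{cc}) with $m=n$, we can therefore fix $s_0\geq1$ such that, for all large $d$,
$$c/s\le P_{n,d}-Q_d\le1/4\qquad\text{if }s\ge s_0 .$$
Since $Q_d\to1/2$, both bounds in a) follow in this range.

Let now $s<s_0$, and let $d$ be so large that $s_0\sqrt d\le d/2$. The probability that some axis is used three times or more is at most $\binom n3d^{-2}\le s_0^3/\sqrt d$. The probability that all steps use different axes is $\prod_{i<n}(1-i/d)\ge e^{-s^2}$. Given any sequence of axes in which none occurs more than twice, $M$ is a sum of independent Rademacher variables, one for each axis that occurs twice. Then $M\le0$ has conditional probability at least $1/2$, and it has conditional probability $1$ if the sum is empty. Thus
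$$P_{n,d}\ge\frac12+\frac12e^{-s_0^2}-\frac{s_0^3}{2\sqrt d}\ge Q_d+c$$
for all large $d$.

Considering the sequences in which one axis occurs twice and all others at most once, we also find
$$1-P_{n,d}\ge\frac1{2d}\binom n2e^{-s^2}.$$
For $n\ge3$ the factor $\binom n2e^{-s^2}$ is at least $3/e$ if $s\le1$, and at least $\frac d3e^{-s_0^2}$ if $1<s<s_0$. So it exceeds $1$ for large $d$. Finally, $1-P_{2,d}=\P\{X_1=X_2\}=1/(2d)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main} d)}:
Let $n\to\infty$. Uniformly for $\lambda$ in a compact subset of $(0,\infty)$, we have $g_d\sim(4\pi d)^{-1/2}$ on $[d,d+1/\lambda]$. Then (\ref{Qd}) and (\ref{cc}) give
\begin{equation}\label{profile}
\sqrt{\pi n}\,\Big(P_{n,d}-\frac12\Big)=\frac{\sqrt\lambda}3+\frac1{2\sqrt\lambda}+o(1).
\end{equation}
For $d<d_0$ and large $n$ we have $P_{n,d}\ge1/2+c$, by the central limit theorem. For $d\ge d_0$, part a) and observation i) give
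$$P_{n,d}-1/2\ge c/\sqrt d+c\min\{1,\sqrt d/n\}.$$
Comparison with $d=n$ shows that the minimum over $d$ is attained, and only where $c\le\lambda\le C$. The main term in (\ref{profile}) has its unique minimum $\sqrt{2/3}$ at $\lambda=3/2$. This proves d). The last assertion of the theorem follows from a), d) and $P_{1,d}=1$. \qed

\medskip
In parts b) and c) the dimension is fixed, and the arithmetic of sums of squares becomes visible. Put $b_d=d\,g_d(d)$ and $e(x)=e^{2\pi ix}$. For a reduced fraction $a/q$ let
$$\tau(a/q)=\frac1q\sum_{x=1}^qe(ax^2/q).$$
By Gauss's evaluation, $|\tau(a/q)|^2$ equals $1/q$ if $q$ is odd, $0$ if $q\equiv2\pmod4$, and $2/q$ if $4\mid q$. For $d\ge5$ define
\begin{equation}\label{theta}
\Theta_d(n)=\sum_{\alpha\in\mathbb Q/\Z,\ 2\alpha\ne0}\tau(\alpha)^d\,\frac{e(-\alpha n)}{1-e(2\alpha)} .
\end{equation}
The series converges absolutely, since the absolute values of the terms with denominator $q$ add up to $O(q^{1-d/2}\log q)$. Its sum is real, since the terms $\alpha$ and $-\alpha$ are conjugate.

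\begin{lem}\label{fixed}
Let $d$ be fixed.
\begin{itemize}
\item[i)] If $d\ge5$, then, as $n\to\infty$,
$$P_{n,d}=Q_d+\frac{b_d}n\Big(\frac{d+1}{d+2}+2\Theta_d(n)+o(1)\Big).$$
\item[ii)] Let $d\ge1$, let $\ell\geq2$ be even and let $a\in\Z$. Let $j(w)\in\{0,\dots,\ell-1\}$ be the residue of $a-|w|^2$ modulo $\ell$, and let $J$ be the mean of $j(w)$ over those $w\in(\Z/\ell\Z)^d$ for which it is even. For every smooth function $\omega$ on $\mathbb R$ with support in $[1,2]$,
$$\lim_{x\to\infty}\sum_{n\equiv a\ (\mathrm{mod}\ \ell)}\omega\Big(\frac nx\Big)(P_{n,d}-Q_d)
=\frac{b_d}\ell\Big(\frac\ell2-J-\frac1{d+2}\Big)\int_1^2\frac{\omega(u)}u\,du .$$
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Theorem \ref{main} b)}:
By a), only the finitely many dimensions $6\le d<d_0$ remain. By Lemma \ref{fixed} i), it suffices to prove that $\sup_n|\Theta_d(n)|<7/16$ for $d\ge6$. We group the terms of (\ref{theta}) according to the value $2\alpha=a/(a+b)$, where $a,b$ are coprime positive integers. Since $|\tau|^d\le|\tau|^6$, we get
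\begin{equation}\label{B6}
|\Theta_d(n)|\le\sum_{\gcd(a,b)=1}\frac{\eta_{a,b}}{2(a+b)^3\sin\frac{\pi a}{a+b}},
\end{equation}
where $\eta_{a,b}=2$ if $a$ and $b$ are both odd, and $\eta_{a,b}=1$ otherwise. As $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, each term is at most $\eta_{a,b}/(2\pi ab(a+b))$. Now
$$\sum_{a,b\ge1}\frac1{ab(a+b)}=\int_0^1\log^2(1-x)\,\frac{dx}x=2\zeta(3),$$
$$\sum_{a,b\ \mathrm{odd}}\frac1{ab(a+b)}=\int_0^1\operatorname{artanh}^2x\,\frac{dx}x=\frac78\zeta(3).$$
Factoring out $\gcd(a,b)$ shows that the same sums over coprime pairs are $2$ and $1$. Our bounds for the terms of (\ref{B6}) therefore add up to $3/(2\pi)$. For $a+b=2$ and $a+b=3$ they contribute $1/(2\pi)$ and $1/(6\pi)$, whereas the exact contributions are $1/8$ and $2/(27\sqrt3)$. Hence
$$|\Theta_d(n)|\le\frac5{6\pi}+\frac18+\frac2{27\sqrt3}<0.434<\frac7{16},$$
as required. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main} c)}:
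We apply Lemma \ref{fixed} ii) with a nonzero $\omega\ge0$ and the following residue classes.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline $d$ & $\ell$ & $a$ & $J$ & $\ell/2-J-1/(d+2)$\\
\hline $1$ & $4$ & $3$ & $2$ & $-1/3$\\
\hline $2$ & $4$ & $3$ & $2$ & $-1/4$\\
\hline $3$ & $8$ & $7$ & $4$ & $-1/5$\\
\hline $4$ & $16$ & $0$ & $63/8$ & $-1/24$\\
\hline
\end{tabular}
\end{center}
For $d\le2$, an odd value of $|w|^2$ is $1$ modulo $4$. For $d=3$, an odd value is $1$, $3$ or $5$ modulo $8$, in the proportions $3/8$, $1/4$ and $3/8$.

For $d=4$, the congruence $|w|^2\equiv0\pmod{16}$ means that $w=2v$, where the coordinates of $v$ all have the same parity. This holds for $1/128$ of all classes, and hence for $1/64$ of those with $j(w)$ even. Multiplication by an integral quaternion of norm $15$ permutes $(\Z/16\Z)^4$ and changes the sign of $|w|^2$. So the nonzero even values of $j(w)$ have mean $8$, and $J=63/8$.

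In each case the limit in the lemma is negative. Thus for every large $x$ there is an $n\in[x,2x]$ with $P_{n,d}<Q_d$. \qed

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{dec}}:
Let $(W_1,W_2)$ be a planar simple random walk after $l$ steps. Then $U=W_1+W_2$ and $U'=W_1-W_2$ are independent sums of $l$ Rademacher variables. Since $W_1^2+W_2^2=(U^2+U'^2)/2$ and $W_1W_2=(U^2-U'^2)/4$, we have
\begin{equation}\label{weyl}
a_l(t):=\big|\E e^{it(W_1^2+W_2^2)/2}\big|=\big|\E e^{itU^2/4}\big|^2=\E e^{itW_1W_2}.
\end{equation}
Put also $H_l=\E|h(W_1,W_2)|$.

Let $N\in\{n-1,n\}$ be the number of steps of $V$. For $0\le j\le k$, let $N_j$ count the steps along the axes $2j+1$ and $2j+2$. Given these counts, the $k+1$ pairs of coordinates are independent planar walks, and they are independent of the other coordinates. So the modulus to be estimated is at most
\begin{equation}\label{cond}
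\E\Big[H_{N_0}\prod_{j=1}^ka_{N_j}(t)\Big].
\end{equation}
Let $\Pi_0,\dots,\Pi_k,\Pi'$ be independent Poisson variables, where each $\Pi_j$ has mean $2\lambda$ and $\Pi'$ has mean $n-2(k+1)\lambda\ge n/2$. Their sum $\Pi$ has mean $n$, and $(N_j)$ is distributed as $(\Pi_j)$ conditioned on $\Pi=N$. The density of the law of $(N_j)$ with respect to that of $(\Pi_j)$ is therefore at most
$$\frac{\max_l\P\{\Pi'=l\}}{\P\{\Pi=N\}}\le C,$$
by Stirling's formula. At the cost of this factor we may replace $N_j$ by $\Pi_j$ in (\ref{cond}). A planar walk with a Poisson($2\lambda$) number of steps is distributed as $(Y,Y')$. Hence $\E H_{\Pi_0}=\E|h(Y,Y')|$, and $\E a_{\Pi_j}(t)=A(t)$ by (\ref{weyl}). \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{Abound}}:
We first show that, for all $\lambda>0$,
\begin{equation}\label{gap}
1-A(t)\ge c\min\{1,\lambda^2t^2\}\qquad(0\le t\le\pi).
\end{equation}
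Note that $2(1-A(t))=\E|e^{itYY'}-1|^2$. For $\lambda\le1$ it is enough to use the event $Y=Y'=1$, whose probability is at least $c\lambda^2$.

From now on let $\lambda>1$ and $L=\sqrt\lambda$. We have $\P\{Y=y\}\ge c/L$ for integers $0\le y\le2L$. This follows from the local limit theorem for large $\lambda$, and from positivity and continuity for bounded $\lambda$. For integers $1\le j,j'\le L$ we use the identity
$$jj'=(y+j)(y'+j')-(y+j)y'-y(y'+j')+yy' .$$
It shows that $|e^{itjj'}-1|$ is at most the sum of the four corresponding moduli. Squaring and summing over the integers $0\le y,y'\le L$, we find
$$L^2|e^{itjj'}-1|^2\le16\sum_{0\le y,y'\le2L}|e^{ityy'}-1|^2\le CL^2(1-A(t)).$$
Let $j,j'\le L$ be powers of two whose product is as large as possible subject to $tjj'\le\pi$. Then $tjj'\ge\min\{\pi/2,\lambda t/4\}$, and (\ref{gap}) follows.

Next we bound $A(t)$ through rational approximations to $\alpha=t/(2\pi)\in(0,1/2]$. We have $\E e^{zY}=e^{\lambda(\cosh z-1)}$. Fourier inversion along $z=L^{-1}+iu$ and the symmetry of $Y$ give
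$$e^{|y|/L}\,\P\{Y=y\}\le\frac{e^{\lambda(\cosh(1/L)-1)}}{2\pi}\int_{-\pi}^\pi e^{-\lambda(1-\cos u)}\,du\le\frac CL .$$
Also $1-\cos2\pi x\ge8\|x\|^2$, where $\|x\|$ is the distance from $x$ to $\Z$. Consequently
$$A(t)\le\frac CL\sum_{v\in\Lambda}e^{-|v|},\qquad\Lambda=\big\{\big(q/L,\ L(q\alpha-a)\big):q,a\in\Z\big\}.$$
The lattice $\Lambda$ has determinant $1$, so that a shortest nonzero vector has length $\mu\le2$. The points of $\Lambda$ lie at spacing $\mu$ on parallel lines which are $1/\mu$ apart. A disc of radius $R\ge1$ thus contains at most $(2R\mu+1)(2R/\mu+1)\le CR^2/\mu$ of them, and so $A(t)\le C/(L\mu)$.

If the shortest vector comes from $(q,a)$ with $q\ge0$, then $\sqrt2L\mu\ge q+\lambda|q\alpha-a|$. For $q=0$ this is at least $\lambda\ge(1+\lambda\alpha)/2$. In all cases, therefore,
\begin{equation}\label{rat}
A(t)\le C\max_{q\ge1}\frac1{q+\lambda\|q\alpha\|}.
\end{equation}
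If $q\alpha\le1/2$, the denominator is at least $1+\lambda\alpha$. If $q\alpha>1/2$ and $t\le T$, it is at least $q>\pi L\ge1+\lambda t$. Hence
$$A(t)\le C/(1+\lambda t)\qquad(0\le t\le T).$$
This gives i) with exponent $1/4$ when $\lambda t$ exceeds a suitable absolute constant $K\ge\pi$. For $\lambda t\le K$, which includes the whole case $\lambda\le1$, assertion i) follows from (\ref{gap}). So does the first assertion of ii), because $\lambda T\ge1$ there.

Finally, if $q\alpha>1/2$, then an integer $a$ nearest to $q\alpha$ satisfies $1\le a\le q$ and $\alpha\ge a/(2q)$. By (\ref{rat}),
$$\frac{A(t)^3}\alpha\le\frac C{\lambda^3\alpha^4}+C\sum_{q\ge1}\sum_{a=1}^q\frac qa\,\frac1{(q+\lambda|q\alpha-a|)^3}.$$
The integral of the last fraction over $\alpha\in\mathbb R$ equals $1/(\lambda q^3)$. Hence
$$\int_T^\pi A(t)^3\,\frac{dt}t\le\frac C{\lambda^{3/2}}+\frac C\lambda\sum_{q\ge1}\frac{1+\log q}{q^2}\le\frac C\lambda,$$
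which finishes ii). \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{ode}}:
Let $V=S_{n-1}$, $M'=(|V|^2-n+1)/2$ and $D=\langle V,X_n\rangle$, so that $M=M'+D$. Given $V$, the variable $D$ is a uniformly chosen coordinate of $V$ with a random sign. Since $2M=\sum_j\langle S_n-X_j,X_j\rangle$, the exchangeability of the steps and of the coordinates gives
$$\varphi'(t)=\frac{in}2\,\E\,De^{itM}=-\frac n2\,\E\,V_1\sin(tV_1)e^{itM'}.$$
In the same way, $|S_n|^2=|V|^2+1+2D$ gives
$$\rho(t)-\varphi'(t)=\frac{\lambda t}2\,\E\,|S_n|^2e^{itM}
=\frac{\lambda t}2\,\E\big[(|V|^2+1)\cos tV_1+2iV_1\sin tV_1\big]e^{itM'}.$$
Moreover $\lambda\,\E|V|^2e^{itM'}=n\,\E V_1^2e^{itM'}$. Using the exchangeability of $V_2,\dots,V_d$, we obtain $\rho(t)=\E\,h(V_1,V_2)e^{itM'}$ with
$$h(x,y)=\frac n2x(tx-\sin tx)+\frac{\lambda t}2\Big[\big(x^2+(d-1)y^2\big)(\cos tx-1)+\cos tx+2ix\sin tx\Big].$$
Since $\lambda\le\lambda d=n$, we have
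$$|h(x,y)|\le nt^3(x^4+x^2y^2)+\lambda t+\lambda t^2x^2 .$$
Now $\E Y^2=\lambda$, $\E Y^4=\lambda+3\lambda^2$ and $\lambda t\le st\le1+s^2t^2$. Hence
$$\E|h(Y,Y')|\le(1+4\lambda)s^2t^3+\lambda t+\lambda^2t^2\le C(1+\lambda)t(1+s^2t^2),$$
and Lemma \ref{dec} applies. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{fixed}}:
In this proof, implied constants may depend on $d$, $\ell$ and $\omega$. Let $\phi$ be the standard normal density on $\mathbb R^d$, and put
$$p(u,w)=2(d/u)^{d/2}\phi\big(w\sqrt{d/u}\big).$$
The characteristic function $\psi(\theta)=d^{-1}\sum_j\cos\theta_j$ of a step has modulus $1$ only at $0$ and $(\pi,\dots,\pi)$, modulo $2\pi$. For $|\theta|/\sqrt\lambda$ small,
$$n\log\psi(\theta/\sqrt\lambda)=-\frac{|\theta|^2}2+\frac1n\Big(\frac d{24}\sum_j\theta_j^4-\frac{|\theta|^4}8\Big)+O\Big(\frac{|\theta|^6}{n^2}\Big).$$
Fourier inversion thus gives the usual local Edgeworth expansion: uniformly in $w\in\Z^d$ with $|w|^2\equiv n\pmod2$,
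$$\P\{S_n=w\}=p(n,w)+\frac{2\lambda^{-d/2}}n\Big((\mathcal D\phi)(w/\sqrt\lambda)+o(1)\Big),\qquad
\mathcal D=\frac d{24}\sum_j\partial_j^4-\frac18\Delta^2 .$$
When this is summed over $|w|^2\le n$, the correction becomes $1/n$ times a Riemann sum for the integral of $\mathcal D\phi$ over $B=\{z:|z|^2\le d\}$. Averaging over rotations replaces $\partial_j^4$ by $3\Delta^2/(d(d+2))$ in that integral. By the heat equation and $g_d'(d)=-g_d(d)/d$,
$$\int_B\mathcal D\phi=-\frac1{4(d+2)}\int_B\Delta^2\phi
=-\frac1{d+2}\,\frac{\partial^2}{\partial v^2}G_d(d/v)\Big|_{v=1}=-\frac{b_d}{d+2}.$$
For every $d\geq1$ we conclude that
\begin{equation}\label{red}
P_{n,d}=R_n-\frac{b_d+o(1)}{(d+2)n},\qquad
R_n:=\sum_{\substack{|w|^2\le n\\ |w|^2\equiv n\ (\mathrm{mod}\ 2)}}p(n,w).
\end{equation}

For i) we use Hardy's formula \cite{H}; see also \cite{G}. For $d\ge5$, the number of representations of $m\ge1$ as a sum of $d$ squares is
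$$\frac{\pi^{d/2}}{\Gamma(d/2)}\,m^{d/2-1}\sum_{\alpha\in\mathbb Q/\Z}\tau(\alpha)^de(-\alpha m)+O(m^{d/4}),$$
and the error term vanishes for $5\le d\le8$. For $d\ge9$ the error terms contribute $O(n^{1-d/4})=o(1/n)$ to $R_n$. The point $w=0$ also contributes $o(1/n)$. Therefore
$$R_n=\sum_\alpha\tau(\alpha)^de(-\alpha n)\sum_{j\ge0}f_j\,e(2\alpha j)+o(1/n),\qquad
f_j=\frac2\lambda\,g_d\Big(d-\frac{2j}\lambda\Big),$$
where $g_d=0$ on the negative half-line. Here $f_0=2b_d/n$, the function $g_d$ is continuously differentiable on $\mathbb R$, and $g_d'$ has bounded variation.

By the trapezoidal rule, the term $\alpha=0$ equals $Q_d+b_d/n+O(n^{-2})$. The term $\alpha=1/2$ vanishes. For the other $\alpha$,
$$(1-e(2\alpha))\sum_{j\ge0}f_j\,e(2\alpha j)=f_0+\sum_{j\ge1}(f_j-f_{j-1})\,e(2\alpha j).$$
The last sum is $O(1/n)$ uniformly in $\alpha$. A second summation by parts shows that it is $O(n^{-2})$ for each fixed $\alpha$. Since (\ref{theta}) converges absolutely, dominated convergence gives
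$$R_n=Q_d+\frac{b_d}n\big(1+2\Theta_d(n)+o(1)\big).$$
Together with (\ref{red}), this proves i).

For ii), put $F(u,y)=\omega(u)p(u,y)$ and interchange the summations in $\sum_{n\equiv a}\omega(n/x)R_n$. The outer sum then runs over the $w$ with $|w|^2\equiv a\pmod2$, which form a coset of a sublattice of index $2$. Only the $O(x^{d/2})$ points with $|w|^2\le2x$ contribute. The inner sum runs over $n=|w|^2+j(w)+i\ell$, $i\ge0$. With $y=w/\sqrt x$, the trapezoidal rule shows that it equals
\begin{equation}\label{EM}
x^{-d/2}\Big[\frac x\ell\int_{|y|^2}^\infty F(u,y)\,du+\Big(\frac12-\frac{j(w)}\ell\Big)F(|y|^2,y)+O(1/x)\Big].
\end{equation}
The integral in (\ref{EM}) is a smooth function of $y$ with compact support, and its integral over $\mathbb R^d$ is $2Q_d\int\omega$. By Poisson summation, the first terms of (\ref{EM}) therefore add up to
$$\frac x\ell\,Q_d\int\omega+o(1)=Q_d\sum_{n\equiv a\ (\mathrm{mod}\ \ell)}\omega(n/x)+o(1).$$
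The second terms form a Riemann sum on each residue class of $w$ modulo $\ell$. Their total tends to
$$\Big(\frac12-\frac J\ell\Big)\cdot\frac12\int_{\mathbb R^d}F(|y|^2,y)\,dy=\Big(\frac12-\frac J\ell\Big)b_d\int_1^2\frac{\omega(u)}u\,du .$$
The correction in (\ref{red}) contributes $-\frac{b_d}{\ell(d+2)}\int_1^2\omega(u)u^{-1}du+o(1)$. Adding the three contributions gives ii). \qed

\end{document}
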